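# LOWER BOUNDS FOR DETERMINISTIC BLOCK NEWTON METHODS FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider deterministic algorithms for normalized monotone linear complementarity problems of large size $n$ that access the matrix only through Newton systems. In each round the algorithm chooses one Newton matrix and $b$ right-hand sides. For $b\le n^{1/6}/\log^2 n$ and $\exp(-n^{0.3})\le\varepsilon\le n^{-44}$, we prove that the optimal number of rounds for finding an $\varepsilon$-solution is $\Theta(\sqrt n\log(1/\varepsilon))$. Thus polynomially many search directions per round gain only a constant factor over one. For $b\le n/\log^2n$ and $\varepsilon\le n^{-10}$ we prove the lower bound $\Omega(\min\{n/b,\ \sqrt n/(b\log n)^{1/4}\})$, which is sharp when $b\ge n^{2/3}\log^{1/3}n$.

MSC(2010): Primary: 90C51; Secondary: 90C33, 90C60.
Keywords: Linear complementarity problems, interior-point methods, full-Newton steps, lower bounds, parallel complexity.

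## 1. Introduction

Background on interior-point methods (IPMs) can be found in Wright [16]. The full-Newton step infeasible IPM of Roos [14] was carried over to monotone linear complementarity problems (LCPs) in [11]. Zangiabadi and Mansouri [17] then lowered the constant in its $O(n\log(1/\varepsilon))$ iteration bound by aiming the feasibility step at the $\mu^+$-center instead of the $\mu$-center. The classical bound for feasible IPMs is $O(\sqrt n\log(1/\varepsilon))$ [8].

The feasibility steps of [11] and [17] use the same Newton matrix and differ only in the right-hand side. One could therefore compute the directions for many targets at once and combine them in the best possible way. We ask how much this can gain.

We allow any deterministic algorithm that sees the matrix only through Newton systems, with one Newton matrix and $b$ simultaneous right-hand sides per round. It need not follow a path, stay positive or use a particular barrier, and all its other computations are free. For large $n$ and data normalized as in Section 2, we prove the following.

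- If $b\le n^{1/6}/\log^2n$ and $\exp(-n^{0.3})\le\varepsilon\le n^{-44}$, then $\Theta(\sqrt n\log(1/\varepsilon))$ rounds are necessary and sufficient (Theorem 4.4). A full-Newton step algorithm with a single target is therefore optimal up to a constant factor.
- If $b\le n/\log^2n$ and $\varepsilon\le n^{-10}$, then $\Omega(\min\{n/b,\sqrt n/(b\log n)^{1/4}\})$ rounds are necessary (Theorem 5.3). For $b\ge n^{2/3}\log^{1/3}n$, it is thus optimal, up to a constant factor, to read the whole matrix.

The lower bounds of Todd and Ye [15], Deza et al. [5] and Allamigeon et al. [1] concern methods that stay near the central path. The recent oracle bounds in [4, 6] count matrix-vector products, not linear solves. We know of no published bound of the present kind. For recent upper bounds on the number of Newton systems for LCPs, see [10].

Our proofs use a resisting oracle in the sense of Nemirovski and Yudin [13]. The question about simultaneous queries is modeled on the work on parallel nonsmooth optimization in [2, 12].

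Section 2 defines the model and reduces it to a game about subspaces. Section 3 describes an adversary for narrow blocks, and Section 4 analyzes it. Section 5 treats wide blocks with a different adversary, and Section 6 lists what remains open.

**Notations**

We write $e$ for an all-one vector, $e_l$ for a unit coordinate vector and $I$ for an identity matrix. The componentwise product of $x$ and $s$ is $xs$, and $x_{\mathcal A}$ is the restriction of $x$ to an index set $\mathcal A$. The norm $\|\cdot\|$ is the Euclidean or the spectral norm. Logarithms are natural. The constants $c,C>0$ and those in $O(\cdot)$ are absolute, and $n$ is always sufficiently large.

## 2. Preliminaries

The monotone LCP asks for $(x,s)$ with

$$s=Mx+q,\qquad (x,s)\ge0,\qquad x^Ts=0, \tag{P}$$

where $z^TMz\ge0$ for all $z\in\mathbf R^n$. We call $(P)$ *normalized* if $\|M\|\le1$, $\|q\|\le1$ and some solution $(x^*,s^*)$ has $\|x^*\|\le1$. The assumptions of [17] then hold with $\rho_p=1$ and $\rho_d=2\sqrt n$. An *$\varepsilon$-solution* is a pair $(x,s)\ge0$ with $\|s-Mx-q\|\le\varepsilon$ and $x^Ts\le\varepsilon$.

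An algorithm is given $n$, $q$ and $\varepsilon$. In a *round of width $b$* it chooses commuting symmetric positive semidefinite matrices $X,S$ with $X+S$ positive definite, together with $b$ vectors $y$. For each $y$ it receives $z$ and $Mz$, where

$$(S+XM)z=y. \tag{2.1}$$

If the matrix is singular, the algorithm is told so.

Diagonal $X,S$ give the usual feasibility and centering systems, as well as principal pivoting systems. The choice $X=I$ allows any barrier Hessian $S$, and $X=0$, $S=I$ gives products with $M$.

Let $N_b(n,\varepsilon)$ be the least number of rounds in which a deterministic algorithm can find an $\varepsilon$-solution of every normalized problem.

The order of the following upper bound is classical. We include a proof to confirm it within our model. It follows a regularized central path, an idea found for example in [18].

**Lemma 2.1.** *For $0<\varepsilon<1$,*

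$$N_b(n,\varepsilon)\le\min\left\{\lceil n/b\rceil,\ 1+\left\lceil5\sqrt n\log(16n^{3/2}/\varepsilon)\right\rceil\right\}.$$

*Proof.* In $\lceil n/b\rceil$ rounds one can read $M$. For the other bound we maintain

$$x,s>0,\qquad s=(M+\mu I)x+q,\qquad\|xs-\mu e\|\le\mu/4 .$$

This holds for $x=e$ and $\mu=8\sqrt n$, at the cost of one round. Monotonicity gives

$$0\le(x-x^*)^T(s-\mu x-s^*)\le x^Ts-\mu\|x\|^2+\mu\|x\|,$$

so $\|x\|^2\le3.5n$. Put $\theta=1/(5\sqrt n)$ and $\mu^+=(1-\theta)\mu$. One round solves

$$(M+\mu^+I)\Delta x-\Delta s=\theta\mu x,\qquad s\Delta x+x\Delta s=\mu^+e-xs .$$

We have $\Delta x^T\Delta s\ge-\theta^2\mu^2\|x\|^2/(4\mu^+)\ge-0.044\mu$. With $d=\sqrt{x/s}$ it follows that

$$\|d^{-1}\Delta x\|^2+\|d\Delta s\|^2\le\frac{0.45^2}{0.75}\mu+0.088\mu\le0.36\mu .$$

Since $xs\ge0.75\mu e$, the full step keeps $x$ and $s$ positive. Its centrality error is $\|\Delta x\Delta s\|\le0.18\mu\le\mu^+/4$. When $\mu\le\varepsilon/(2n)$, the iterate is an $\varepsilon$-solution. □

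For the lower bounds we use the following game. In each round a *player* names a symmetric positive definite matrix $H$ and $b$ vectors $y$. For each $y$ an *adversary* replies with vectors $u,v$ such that

$$Hu+v=y. \tag{2.2}$$

For any subspace $\mathcal U$, this equation has exactly one solution with $u\in\mathcal U$ and $v\in\mathcal U^\perp$.

We say that the adversary *resists $R$ rounds at cost $\Gamma$* if, against every deterministic player, it can reply for $R$ rounds so that the following holds. All the vectors $u$ lie in a subspace $\mathcal U$, all the vectors $v$ lie in a subspace $\mathcal V\perp\mathcal U$, and there are vectors

$$p\in\mathcal V^\perp,\quad p\ge0,\quad p\ne0,\qquad\qquad p'\in\mathcal U^\perp,\quad e\le p'\le\Gamma e. \tag{2.3}$$

**Lemma 2.2.** *If the adversary resists $R$ rounds at cost $\Gamma$ and $5n^{3/2}\Gamma^2\varepsilon<1$, then $N_b(n,\varepsilon)>R-2$.*

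*Proof.* Let $\gamma=1/(\sqrt n\,\Gamma)$ and $\eta=\varepsilon^2$. To a subspace $\mathcal U$ with orthogonal projector $\Pi$ we associate

$$M=\tfrac12(\Pi+\eta I),\qquad q=\tfrac\gamma2\Pi e .$$

Write $z=u+v$ with $u\in\mathcal U$ and $v\in\mathcal U^\perp$. Then (2.1) becomes (2.2), with right-hand side $(S+\frac\eta2X)^{-1}y$ and

$$H=\left(S+\tfrac\eta2X\right)^{-1}\left(S+\tfrac{1+\eta}2X\right).$$

This matrix is symmetric positive definite, and the reply determines $z$ and $Mz$.

Suppose that an algorithm always succeeds within $R-2$ rounds. We turn it into a player. The player first asks $H=I$, $y=e$, which reveals $q$. It then simulates the algorithm for at most $R-2$ rounds. Finally it asks $H=I$, $y=x+\gamma e$, where $(x,s)$ is the output. Let $\mathcal U,\mathcal V,p,p'$ result from this play. The simulation is the true run on the problem associated with $\mathcal U$.

The solution of this problem minimizes $\|\Pi(x+\gamma e)\|^2+\eta\|x\|^2$ over $x\ge0$. Comparison with $\gamma(p'-e)$ gives $\|x^*\|\le1$, so the problem is normalized. Hence $(x,s)$ is an $\varepsilon$-solution, and

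$$\tfrac12\left(\eta\|x\|^2-\tfrac14\right)\le x^T(Mx+q)\le\varepsilon+\varepsilon\|x\| .$$

This implies $\varepsilon\|x\|\le3$.

The last reply gives $x+\gamma e=u+v$ with $u\in\mathcal U$ and $v\in\mathcal V$. Scale $p$ so that $\|p\|_\infty=1$, and let $u_+,u_-$ be the positive and negative parts of $u$. By (2.3),

$$\gamma\le p^T(x+\gamma e)=p^Tu\le p'^Tu_+=p'^Tu_-\le n\Gamma\|u_-\|_\infty .$$

Thus $u_l\le-\gamma/(n\Gamma)<-5\varepsilon$ for some $l$. But then $s_l\le\frac12(u_l+\eta x_l)+\varepsilon<0$, a contradiction. □

Our adversaries make random choices. This only serves to prove that a successful play exists against a given deterministic player. We use the following result.

**Lemma 2.3** (Freedman [7]). *Let $(Z_t)$ be a martingale with $Z_0=0$. Suppose that its increments have absolute value at most $\beta$ and that their conditional variances sum to at most $\nu$. Then, for $\xi>0$,*

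$$\Pr\left(\max_t|Z_t|\ge\xi\right)\le2\exp\left(-\frac{\xi^2}{2\nu+\beta\xi}\right).$$

## 3. An iteration of the adversary

In this section and the next, $b\le n^{1/6}/\log^2n$ and $R\le n^{0.8}$.

The adversary answers each right-hand side by giving up four coordinates, on which $p$ and $p'$ become linear functions of the remaining coordinates. All but one of the right-hand sides in a round can be arranged to be orthogonal to $e$, and these turn out to be cheap. The difficulty is to keep all these linear functions positive at $e$ until the end.

A *state* consists of a partition of the indices into sets $\mathcal I,\mathcal J,\mathcal J'$, orthogonal subspaces $\mathcal U,\mathcal V$, and matrices $E,F$ with $n$ rows and with columns indexed by $\mathcal I$. We require that:

- on the rows $\mathcal I$, both $E$ and $F$ equal the identity;
- $E$ vanishes on the rows $\mathcal J$, and $F$ vanishes on the rows $\mathcal J'$;
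- $F^T\mathcal U=0$, $E^T\mathcal V=0$, $\dim\mathcal U=|\mathcal J|$ and $\dim\mathcal V=|\mathcal J'|$.

It follows that $F^TE=I$ and $\mathcal U^\perp=\mathcal V\oplus\operatorname{range}F$. We call the indices in $\mathcal I$ *live* and put $m=|\mathcal I|$. Initially all indices are live and $E=F=I$. At the end $p$ will be $Ee$, and $p'$ will be obtained from $Fe$.

In a round with matrix $H$, we call $y$ *settled* if $y\in H\mathcal U+\mathcal V$.

**Lemma 3.1.** *There are a symmetric positive definite matrix $\hat H$ of order $m$ and a linear map $y\mapsto\hat y$ with the following properties. If $\hat H\hat u+\hat v=\hat y$, then $y=Hu+v$ for some $u\in\mathcal U+E\hat u$ and $v\in\mathcal V+F\hat v$. Moreover, $\hat y=0$ if and only if $y$ is settled.*

*Proof.* Given $y$ and $\hat u$, there is a unique $u\in\mathcal U+E\hat u$ such that $v=y-Hu$ lies in $\mathcal U^\perp$. Then $v\in\mathcal V+F\hat v$ with $\hat v=E^Tv$. Since $\hat v$ is linear in $(y,\hat u)$, we may write $\hat v=\hat y-\hat H\hat u$.

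For $y=0$, two such vectors $u^1,u^2$ satisfy $(\hat u^1)^T\hat H\hat u^2=(u^1)^THu^2$. As $F^Tu=\hat u$, the matrix $\hat H$ is symmetric positive definite. The last assertion follows by taking $\hat u=0$. □

The state changes by *eliminations*. Choose four live *pivots*, forming the sets $\mathcal A=\{i,j\}$ and $\mathcal A'=\{i',j'\}$, and let $\mathcal I^+$ consist of the other live indices. Choose matrices $A=(a_i,a_j)$ and $A'=(a_{i'},a_{j'})$ with columns in $\mathbf R^{\mathcal I^+}$, and a $2\times2$ matrix $G$. With the live indices ordered as $(\mathcal I^+,\mathcal A,\mathcal A')$, put

$$E^+=E\begin{pmatrix}I\\0\\A'^T\end{pmatrix},\quad F^+=F\begin{pmatrix}I\\A^T\\0\end{pmatrix},\quad T=\begin{pmatrix}A\\-I\\G\end{pmatrix},\quad T'=\begin{pmatrix}A'\\A^TA'-G^T\\-I\end{pmatrix},$$

$$\mathcal U^+=\mathcal U+\operatorname{range}(ET),\qquad\mathcal V^+=\mathcal V+\operatorname{range}(FT').$$

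Move $\mathcal A$ to $\mathcal J$ and $\mathcal A'$ to $\mathcal J'$.

**Lemma 3.2.** *An elimination produces a state. Suppose that $u,v\in\mathbf R^{\mathcal I}$ satisfy $u^Tv=0$, $u_{\mathcal A}\neq0$, $v_{\mathcal A'}\ne0$ and*

$$u_{\mathcal I^+}=-Au_{\mathcal A},\qquad v_{\mathcal I^+}=-A'v_{\mathcal A'}. \tag{3.1}$$

*Then $G$ can be chosen so that $Eu\in\mathcal U^+$, $Fv\in\mathcal V^+$ and*

$$\|G\|\le\frac{\|u\|}{\|u_{\mathcal A}\|}+(1+\|A\|)\frac{\|v\|}{\|v_{\mathcal A'}\|}.$$

*Proof.* Direct multiplication gives $T^TT'=0$, $(F^+)^TET=0$ and $(E^+)^TFT'=0$. Both $T$ and $T'$ have rank two. This proves the first assertion.

We have $u=-Tu_{\mathcal A}$ and $v=-T'v_{\mathcal A'}$ provided that

$$Gu_{\mathcal A}=g:=-u_{\mathcal A'},\qquad G^Tv_{\mathcal A'}=g':=v_{\mathcal A}-A^Tv_{\mathcal I^+}.$$

By (3.1) and $u^Tv=0$, we have $v_{\mathcal A'}^Tg=u_{\mathcal A}^Tg'$. Hence both equations hold for

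$$G=\frac{gu_{\mathcal A}^T}{\|u_{\mathcal A}\|^2}+\frac{v_{\mathcal A'}g'^T}{\|v_{\mathcal A'}\|^2}\left(I-\frac{u_{\mathcal A}u_{\mathcal A}^T}{\|u_{\mathcal A}\|^2}\right),$$

and this matrix obeys the stated bound. □

We use the parameters

$$\Lambda=\log^{3/2}n,\quad\sigma=n^{1/3}\log^2n,\quad\lambda=\frac\sigma\Lambda,\quad\vartheta=\frac\lambda n,\quad K=\left\lceil\frac{8C_*R\sqrt n}{\lambda}\right\rceil,$$

where $C_*\geq1$ is an absolute constant fixed below. The adversary makes at most $K$ steps, each of which is one elimination. Note that $b\sigma\le\sqrt n$ and $K=O(n^{0.97})$. In particular $m=n-o(n)$ throughout.

The rows of $F$ indexed by $\mathcal J$ and the rows of $E$ indexed by $\mathcal J'$ are called *stored rows*. Each step creates four of them, namely the vectors $a_l$. For a stored row $f\in\mathbf R^{\mathcal I}$ we put

$$\varphi=e^Tf,\qquad\psi=\min_{\xi\in\mathbf R}\|f-\xi e\| .$$

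Let $\varphi_0$ be the value of $\varphi$ when the row was created; it will be positive. When the row is $t$ steps old, put

$$\bar\varphi=(1+\vartheta)^t\varphi_0,\qquad\bar\psi=\frac{32\varphi_0}\sigma+\frac{\bar\varphi}{\sqrt n}.$$

The row is *regular* if $\bar\varphi/2\le\varphi\le2\bar\varphi$ and $\psi\le\bar\psi$. In that case $\|f\|\le4\bar\psi$. The ratio $\bar\psi/\bar\varphi$ depends only on $t$, and

$$\sum_{t=0}^K\left(\frac{\bar\psi}{\bar\varphi}\right)^2=O\left(\frac1{\sigma^2\vartheta}+\frac Kn\right)=O(\Lambda^{-3}). \tag{3.2}$$

A live index $l$ is *blocked* if $|f_l|>\bar\varphi/(\Lambda\sqrt n)$ for some stored row $f$.

**Lemma 3.3.** *If all stored rows are regular, then $O(n/\Lambda)$ indices are blocked.*

*Proof.* One row blocks at most $16\Lambda^2n(\bar\psi/\bar\varphi)^2$ indices. There are four rows of each age, so (3.2) applies. □

The adversary gives up as soon as a stored row is not regular. Until then it uses two kinds of steps.

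**The answering step.** Let $\hat{\mathcal Y}$ be the span of the vectors $\hat y$ of the current round, and suppose that $d=\dim\hat{\mathcal Y}\ge1$. For $\kappa>0$ the matrix

$$Q=(\kappa I-\hat H)(\kappa I+\hat H)^{-1}$$

is symmetric and has $\|Q\|<1$. Its trace varies continuously from $-m$ to $m$, so we may fix $\kappa$ with $\operatorname{Tr}Q=0$.

Take a unit vector $r\in(\kappa I+\hat H)^{-1}\hat{\mathcal Y}$. If $d\ge2$, take it orthogonal to $e$ and put $\omega=\sigma$. If $d=1$, put $\omega=\sqrt n$.

Call $l$ *eligible* if it is not blocked, $|r_l|\le10/\sqrt n$ and $|(Qe)_l|\le10$. Choose $(i,j,i',j')$ uniformly among the quadruples of distinct eligible indices such that

$$Q_{ii},\,Q_{jj}\ge-\tfrac12,\qquad Q_{i'i'},\,Q_{j'j'}\le\tfrac12,$$

and $|Q_{kl}|\le1/24$ for any two different pivots $k,l$. Put $\zeta=e_i-e_j-e_{i'}+e_{j'}$ and

$$u=\rho r+Q\zeta+\zeta,\qquad v=\rho r+Q\zeta-\zeta,\qquad\text{where }\|\rho r+Q\zeta\|=2. \tag{3.3}$$

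Since $\|Q\zeta\|<2$, the last equation has one positive and one negative root $\rho$. Choose between them at random so that $\rho$ has mean zero, given the pivots. With $\beta=9\omega/(m-4)$, put

$$a_i=\frac{\beta e}{u_i},\qquad a_j=\frac{u_{\mathcal I^+}+\beta e}{|u_j|},\qquad a_{i'}=\frac{\beta e}{v_{i'}},\qquad a_{j'}=\frac{v_{\mathcal I^+}+\beta e}{|v_{j'}|},$$

and eliminate with the matrix $G$ of Lemma 3.2.

**Lemma 3.4.** *The answering step is well defined and decreases $d$. Each index is a pivot with probability $O(1/n)$. Each $a_l$ satisfies $\omega\le e^Ta_l\le56\omega$ and lies within distance $16$ of a multiple of $e$. Moreover, $\|T\|=O(1)$.*

*Proof.* Since $\operatorname{Tr}Q=0$ and $|Q_{ll}|\le1$, each of the conditions $Q_{ll}\ge-1/2$ and $Q_{ll}\le1/2$ holds for at least $m/3$ indices. By Lemma 3.3, at most $n/50+o(n)$ indices are ineligible. So there are at least $n/4$ candidates for each pivot.

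Each row of $Q$ has at most $576$ entries larger than $1/24$ in absolute value. Hence only a fraction $O(1/n)$ of the candidate quadruples is excluded. This gives the probability bound.

From (3.3) we get $u^Tv=0$ and $|\rho|,\|u\|,\|v\|\le4$. Also

$$u_i,\ -u_j,\ v_{i'},\ -v_{j'}\ \ge\ \frac12-\frac3{24}-\frac{40}{\sqrt n}\ \ge\ \frac14 .$$

Thus (3.1) holds and Lemma 3.2 applies. Next,

$$|e^Tu_{\mathcal I^+}|=|e^Tv_{\mathcal I^+}|\le|\rho\,e^Tr|+48\le5\omega .$$

The bounds on $a_l$ follow. They give $\|A\|=O(1)$, and hence $\|T\|=O(1)$.

Finally, $\hat H(I+Q)=\kappa(I-Q)$. Therefore $\hat Hu+\kappa v=\rho(\kappa I+\hat H)r$, which is a nonzero element of $\hat{\mathcal Y}$. By Lemmas 3.1 and 3.2, an unsettled combination of the right-hand sides becomes settled. Settled vectors remain settled, so $d$ decreases. □

**The balancing step.** Choose four distinct live pivots uniformly, and take $G=0$. Put $a_l=\xi_le/(m-4)$ for $l\in\mathcal A$ and $a_l=\xi'_le/(m-4)$ for $l\in\mathcal A'$. The numbers $\xi_l,\xi_l'$ are fixed before the pivots are drawn, as follows.

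The adversary makes an answering step with probability $\pi=\lambda/(C_*\omega)$ and a balancing step otherwise. We require that, for every live $l$ and with the expectation taken over this whole experiment,

$$\mathbf E\left[\mathbf 1_{l\in\mathcal A}\,e^Ta_l-\mathbf 1_{l\in\mathcal A\cup\mathcal A'}\right]=\mathbf E\left[\mathbf 1_{l\in\mathcal A'}\,e^Ta_l-\mathbf 1_{l\in\mathcal A\cup\mathcal A'}\right]=\vartheta. \tag{3.7}$$

By Lemma 3.4, the answering step contributes $O(\pi\omega/n)=O(\vartheta/C_*)$ to the mean of $\mathbf 1_{l\in\mathcal A}e^Ta_l$. We fix $C_*$ so that this contribution, and its analogue for $\mathcal A'$, lies in $[0,\vartheta/2]$.

The balancing step contributes $2(1-\pi)\xi_l/m$, and the subtracted indicator has mean $O(1/n)$. Since $\pi=o(1)$, equation (3.7) determines numbers $\xi_l,\xi'_l\in[\lambda/10,\lambda]$.

With either kind of step, $\|T\|=O(1)$ and every new row satisfies

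$$\lambda/10\le\varphi_0\le56\sqrt n,\qquad\psi\le16\varphi_0/\sigma\le\bar\psi/2. \tag{3.8}$$

In particular new rows are regular. The procedure is summarized in Figure 1.

```
E := I;  F := I;  U := {0};  V := {0};
for each of the R rounds do
  receive H and the right-hand sides;
  while some right-hand side is not settled do
    if K steps have been made then give up;
    with probability π make an answering step,
      otherwise make a balancing step;
    if some stored row is not regular then give up;
  end
  reply with y = Hu + v, where u is in U and v is in V;
end
```

FIGURE 1. The adversary for narrow blocks

## 4. Analysis of the elimination steps

Fix a stored row $f$ of $F$. The rows of $E$ are treated in the same way, with $v,i',j'$ in place of $u,i,j$. A step replaces $f$ by

$$f^+=f_{\mathcal I^+}+f_ia_i+f_ja_j. \tag{4.1}$$

All processes below are stopped when the adversary finishes or gives up. Thus $f$ is regular before each step, and expectations are conditional on the past.

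We use two facts repeatedly. For either kind of step, every pivot $l$ and every vector $g$ known before the step,

$$\mathbf E\,g_l^2=O(\|g\|^2/n). \tag{4.2}$$

In an answering step the pivots are not blocked, so

$$|f_l|\le\frac{\bar\varphi}{\Lambda\sqrt n}\le\frac{\bar\psi}\Lambda. \tag{4.3}$$

### 4.1. The effect of a step on the row sums.

**Lemma 4.1.** *With probability at least $1-2\exp(-c\Lambda)$, the inequality $|\varphi/\bar\varphi-1|\le1/2$ holds at all times.*

*Proof.* By (4.1),

$$\varphi^+-\varphi=\sum_{l\in\mathcal A}f_l\,e^Ta_l-\sum_{l\in\mathcal A\cup\mathcal A'}f_l .$$

Equation (3.7) gives $\mathbf E\varphi^+=(1+\vartheta)\varphi$. Hence $\varphi/\bar\varphi$ is a martingale starting at $1$.

In an answering step, (4.3) gives $|\varphi^+-\varphi|=O(\bar\varphi/\Lambda)$. In a balancing step,

$$|\varphi^+-\varphi|=O(\lambda\bar\psi)=O\left(\frac\lambda\sigma+\frac\lambda{\sqrt n}\right)\bar\varphi=O(\bar\varphi/\Lambda).$$

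So the martingale has increments $O(1/\Lambda)$. By (4.2),

$$\mathbf E(\varphi^+-\varphi)^2=O\left(\frac{\pi\omega^2+\lambda^2}{n}\right)\|f\|^2=O(\bar\psi^2).$$

By (3.2), the conditional variances of the martingale sum to $O(\Lambda^{-3})$. Lemma 2.3 completes the proof. □

### 4.2. An upper bound for $\psi$.

**Lemma 4.2.** *With probability at least $1-2\exp(-c\Lambda)$, the inequality $\psi\le\bar\psi$ holds at all times.*

*Proof.* Let $g=f-(\varphi/m)e$, so that $\|g\|=\psi$. Up to a multiple of $e$, the new row equals $g_{\mathcal I^+}$ in a balancing step and $g_{\mathcal I^+}+f_ju_{\mathcal I^+}/|u_j|$ in an answering step. Hence $(\psi^+)^2\le\psi^2+D$, where $D=0$ in a balancing step and

$$D=\frac{2f_j}{|u_j|}\,g_{\mathcal I^+}^Tu_{\mathcal I^+}+256f_j^2$$

in an answering step. From (4.2) and (4.3) we get $|D|=O(\bar\psi^2/\Lambda)$ and $\mathbf ED^2=O(\bar\psi^4/n)$.

We claim that $|\mathbf ED|=O(\bar\psi^2/n)$. The term $256f_j^2$ is covered by (4.2). In the other term, substitute $u_{\mathcal I^+}=\rho r_{\mathcal I^+}+(Q\zeta)_{\mathcal I^+}$.

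Since $|r_j|\le10/\sqrt n$, the factor $1/|u_j|$ differs by $O(1/\sqrt n)$ from a bounded quantity that depends only on the pivots. Given the pivots, $\rho$ has mean zero. So the part containing $\rho r$ contributes

$$O\left(\bar\psi/\sqrt n\right)\mathbf E|f_j|=O(\bar\psi^2/n).$$

For the remaining part, note that

$$\left|g_{\mathcal I^+}^T(Q\zeta)_{\mathcal I^+}\right|\le\sum_{l\in\mathcal A\cup\mathcal A'}\left(|(Qg)_l|+2|g_l|\right).$$

The Cauchy–Schwarz inequality and (4.2) bound its contribution by $O(\bar\psi^2/n)$. This proves the claim.

Consider the partial sums of $D/\bar\psi^2$. Their total drift and total conditional variance are $O(K/n)=o(1/\Lambda)$, and their increments are $O(1/\Lambda)$. By Lemma 2.3 they stay in $[-1/4,1/4]$ with the stated probability.

Since $\bar\psi$ increases with time, summation by parts then bounds each partial sum of $D$ by half the current value of $\bar\psi^2$. Together with (3.8) this gives $\psi^2\le\bar\psi^2/4+\bar\psi^2/2$. □

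### 4.3. The vectors $p$ and $p'$.

**Lemma 4.3.** *The adversary resists $R$ rounds at cost $\Gamma=n^{10}\exp(24C_*R/\sqrt n)$.*

*Proof.* There are at most $4K$ stored rows. By Lemmas 4.1 and 4.2, the probability that one of them becomes irregular is $o(1)$.

A round contains at most $b$ answering steps with $\omega=\sigma$ and at most one with $\omega=\sqrt n$. The expected total number of steps is therefore at most

$$RC_*(b\sigma+\sqrt n)/\lambda\le K/4 .$$

By Markov's inequality, some play completes all $R$ rounds with all rows regular. Fix such a play.

Every stored row has sum at least $\lambda/20\ge1$. So $p=Ee$ is nonnegative and nonzero, and it lies in $\mathcal V^\perp$. Likewise $Fe\in\mathcal U^\perp$ is at least $1$ on $\mathcal I\cup\mathcal J$, but it vanishes on $\mathcal J'$.

To repair this, we maintain a vector $w\in\mathcal U^\perp$ that equals $1$ on $\mathcal J'$ and $0$ on $\mathcal I$. Start with $w=0$, and in each elimination put

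$$w^+=w+F\begin{pmatrix}0\\T^TE^Tw+G^Te\\e\end{pmatrix}.$$

Then $(ET)^Tw^+=0$, and $w^+$ has the required entries.

Regularity and (3.8) give $\|E\|,\|F\|\le L:=n^2\exp(K\vartheta)$ at all times. The vector $E^Tw$ is the sum of the rows of $E$ in $\mathcal J'$, so its norm is at most $\sqrt nL$. Each step thus changes $w$ by $O(\sqrt nL^2)$, and at the end $\|w\|\le n^2L^2$. The vector

$$p'=w+(1+\|w\|_\infty)Fe$$

lies in $\mathcal U^\perp$ and satisfies $e\le p'\le n^3L^3e$. Since $K\vartheta\le8C_*R/\sqrt n+\vartheta$, we have $n^3L^3\le\Gamma$. □

### 4.4. Complexity analysis.

We can now prove the main result.

**Theorem 4.4.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $n$, all $1\le b\le n^{1/6}/\log^2n$ and all $\varepsilon$ with $\exp(-n^{0.3})\le\varepsilon\le n^{-44}$,*

$$c\sqrt n\log\frac1\varepsilon\ \le\ N_b(n,\varepsilon)\ \le\ C\sqrt n\log\frac1\varepsilon .$$

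*The upper bound is attained with one right-hand side per round. The lower bound holds already for symmetric positive definite matrices $M$ with at most two distinct eigenvalues.*

*Proof.* The upper bound is Lemma 2.1. For the lower bound take $R=\lfloor\sqrt n\log(1/\varepsilon)/(96C_*)\rfloor$, which is at most $n^{0.8}$. The cost in Lemma 4.3 satisfies

$$5n^{3/2}\Gamma^2\le5n^{21.5}\varepsilon^{-1/2}<1/\varepsilon .$$

Lemma 2.2 gives $N_b(n,\varepsilon)>R-2$, and its proof uses only matrices of the stated form. □

## 5. Wide blocks

For large $b$ we use an adversary that adds only one vector to $\mathcal U$ per round. It moves $p$ by a random walk under linear constraints, in the spirit of [9]. To spread out the effect of the constraints we need a variant of the reweighting lemma of Cohen et al. [3].

**Lemma 5.1.** *Let $\mathcal K\subseteq\mathbf R^n$ be a subspace and let $\tau>0$. There are a matrix $W$ with $\operatorname{range}(I-W)\subseteq\mathcal K^\perp$ and a set $\mathcal G$ of at least $n-\dim\mathcal K/\tau$ indices such that, for all $l$ and all $j\in\mathcal G$,*

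$$|W_{lj}|\le\tau,\qquad\sum_{k\in\mathcal G}W_{lk}^2\le\tau,\qquad\|We_j\|^2\le\tau .$$

*Proof.* If $\mathcal K=\{0\}$, take $W=0$. Otherwise let the columns of $B$ be a basis of $\mathcal K$, and put $D=\operatorname{diag}(d)$. The function

$$\log\det(B^TDB)+\tau\sum_l1/d_l$$

attains its minimum over $d\in(0,1]^n$. At the minimum put $Z=B(B^TDB)^{-1}B^T$. The optimality conditions say that $d_l^2Z_{ll}\le\tau$, with equality if $d_l<1$. Since $\sum_ld_lZ_{ll}=\dim\mathcal K$, at most $\dim\mathcal K/\tau$ indices have $d_l<1$.

Let $\mathcal G=\{l:d_l=1\}$ and $W=DZ$. Then $B^T(I-W)=0$. The three inequalities follow from $Z_{lj}^2\le Z_{ll}Z_{jj}$, $ZDZ=Z$ and $d\le e$. □

Let $b\le n/\log^2n$ and $R\ge2$. With $\gamma_0=10^{-6}$, put

$$\tau=\frac{30Rb}n,\qquad\alpha=\frac{\gamma_0}{\tau\log n},\qquad\pi=\frac{30b\log n}n,\qquad\Delta=\frac{\alpha\sqrt{n\pi}}{12}.$$

Then $\pi=o(1)$, and

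$$R\alpha\pi=\gamma_0,\qquad\Delta^2=\frac{\gamma_0^2n^2}{4320R^2b\log n},\qquad R\Delta^2\tau=o(n). \tag{5.1}$$

**Lemma 5.2.** *If $\tau\le1/4$ and $\Delta\ge8R$, then the adversary resists $R$ rounds at cost $n^4$.*

*Proof.* Start with $\mathcal U=\mathcal V=\{0\}$ and $p=e$. We maintain $\mathcal U\perp\mathcal V$ and $p\perp\mathcal V$. Each round selects one *pivot* index. Indices are initially *clean* and may later become *dirty*.

*A round.* Write each right-hand side as $y=Hu^0+v^0$, with $u^0\in\mathcal U$ and $v^0\in\mathcal U^\perp$. With a basis matrix $U$ of $\mathcal U$, put

$$\tilde H=H-HU(U^THU)^{-1}U^TH,\qquad|z|_H=(z^T\tilde Hz)^{1/2},$$

where $\tilde H=H$ if $\mathcal U=\{0\}$. This matrix is positive semidefinite. The adversary repeats the following *trial* until it succeeds.

Let $\mathcal K$ be spanned by $\mathcal V$, the vectors $v^0$, the vector $\tilde Hp$, and the vectors $e_l$ of all earlier pivots $l$. Its dimension is at most $3Rb$, so Lemma 5.1 gives $W$ and $\mathcal G$ with $|\mathcal G|\ge0.9n$. An earlier pivot $l$ has $W_{ll}=1$ and is therefore not in $\mathcal G$.

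Among the clean indices in $\mathcal G$, choose $j$ minimizing $|(I-W)e_j|_H$. Let $\chi_l$, for $l\in\mathcal G\setminus\{j\}$, be independent zero-one variables of mean $\pi$. Put $\xi_l=\alpha(\chi_l-\pi)$ for these $l$, and $\xi_l=0$ otherwise. Define

$$\delta=(I-W)\xi,\qquad h=-\Delta(I-W)e_j .$$

Both vectors lie in $\mathcal K^\perp$. The trial *succeeds* if $|\delta|_H\ge2|h|_H$. Whether it succeeds or not, $p$ is replaced by $p^+=p+\delta$.

After a successful trial, $j$ becomes the pivot. By the intermediate value theorem there is $\kappa\in[1/2,3/2]$ such that

$$\left|h+(\kappa-\tfrac12)\delta\right|_H=\tfrac12|\delta|_H .$$

Put $a=p+\kappa\delta+h$ and $\mathcal U^+=\mathcal U+\operatorname{span}(a)$. The adversary replies with the solutions of (2.2) that have $u\in\mathcal U^+$ and $v\perp\mathcal U^+$. It adds these vectors $v$ to $\mathcal V$.

We check the invariants. The vectors $a$ and $p^+$ are orthogonal to the old $\mathcal V$. The vector $z=a-p^+$ lies in $\mathcal K^\perp$, and

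$$z^T\tilde Ha=z^T\tilde H(\delta+z)=\left|z+\tfrac12\delta\right|_H^2-\tfrac14|\delta|_H^2=0 .$$

For each reply, $v^0-v$ lies in $H\mathcal U^+\cap\mathcal U^\perp=\operatorname{span}(\tilde Ha)$. Hence $v\perp z$. Since also $v\perp a$, we get $v\perp p^+$.

*A successful play exists.* For an index $l$, let $Y_l$ be the sum of $\alpha\chi_l$ and $Z_l$ the sum of $(W\xi)_l$ over all trials so far. We declare $l$ dirty once $Y_l>1/16$, or once $|h_l|>1/8$ in a successful trial. In particular pivots become dirty. The adversary gives up if one of the following occurs:

- it needs more than $192R$ trials;
- $\sum_lY_l>768\gamma_0n$;
- $|Z_l|>1/16$ for some $l$.

Until then, the number of dirty indices is at most

$$n/20+R(1+64\Delta^2\tau)=n/20+o(n).$$

So $\mathcal G\setminus\{j\}$ contains at least $n/2$ clean indices.

We show that each trial succeeds with probability at least $1/48$. Put $\eta=|(I-W)e_j|_H$, and let $\delta'$, with variables $\chi'_l$, be an independent copy of $\delta$. By Chebyshev's inequality, with probability at least $1/2$ there are at least $n\pi/4$ clean indices with $\chi_l\ne\chi_l'$.

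Given the set of all indices with $\chi_l\ne\chi'_l$, the vector $\delta-\delta'$ is a sum of the corresponding vectors $\alpha(I-W)e_l$ with independent random signs. For such a sum, the fourth moment of the seminorm is at most three times the square of its second moment. The Paley–Zygmund inequality then gives

$$\Pr\left(|\delta-\delta'|_H\ge\alpha\eta\sqrt{n\pi/8}\right)\ge\frac1{24}.$$

Therefore $|\delta|_H\ge\alpha\eta\sqrt{n\pi/32}\ge2\Delta\eta=2|h|_H$ with probability at least $1/48$.

By Markov's inequality and (5.1), each of the first two reasons for giving up has probability at most $1/4$. Next, $Z_l$ is a martingale if we reveal the variables $\xi_k$ one at a time. By Lemma 5.1, its increments are at most $\tau\alpha=\gamma_0/\log n$, and its total conditional variance is at most

$$192R\tau\alpha^2\pi=192\gamma_0^2/\log n .$$

Lemma 2.3 and a union bound show that the third reason has probability $o(1)$. So we may fix a play that completes all $R$ rounds.

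*The vectors $p$ and $p'$.* At all times,

$$-1/8\le p_l-1\le Y_l+1/16 .$$

Thus $p>0$, as (2.3) requires. Also $\|p\|_1\le2n$, and $|p_l-1|\le1/8$ whenever $Y_l\le1/16$.

Let $a^t$ and $j_t$ be the vector $a$ and the pivot of round $t$. The preceding bounds and $\Delta\le n$ give $\|a^t\|_1\le n^2$. They also give $1/4\le a^t_l\le2$ for each index $l$ that is still clean after round $t$. This includes all later pivots.

At an earlier pivot, $\delta$ and $h$ vanish, so $a^t$ equals $p$ there and lies in $[7/8,9/8]$. Finally $|W_{jj}|\le1/4$ and $\Delta\ge16$. Altogether,

$$-2\Delta\le a^t_{j_t}\le-\Delta/2,\qquad0\le a^t_{j_k}\le2\quad(k\ne t).$$

Put $p'_l=n^2$ on the indices that are clean at the end, and $p'_l=1$ on the other non-pivots. Let $f_t$ be the sum of $a^t_lp'_l$ over all non-pivots. At least $n/2$ indices are clean, so $n^2\le f_t\le n^4$. The condition $p'\perp\mathcal U$ now reads

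$$|a^t_{j_t}|\,p'_{j_t}=f_t+\sum_{k\ne t}a^t_{j_k}p'_{j_k},\qquad t=1,\dots,R .$$

After division by $|a^t_{j_t}|$, the right-hand side has nonnegative coefficients with row sums at most $4R/\Delta\le1/2$. So the system has a solution with

$$1\le\frac{f_t}{2\Delta}\le p'_{j_t}\le\frac{4n^4}\Delta\le n^4 .$$

This proves (2.3) with $\Gamma=n^4$. □

**Theorem 5.3.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, all $1\le b\le n/\log^2n$ and all $0<\varepsilon\le n^{-10}$,*

$$N_b(n,\varepsilon)\ \ge\ c\min\left\{\frac nb,\ \frac{\sqrt n}{(b\log n)^{1/4}}\right\}.$$

*In particular, $N_b(n,\varepsilon)=\Theta(n/b)$ if in addition $b\ge n^{2/3}\log^{1/3}n$.*

*Proof.* Let $R$ be the integer part of a sufficiently small constant multiple of the minimum. Then $R\ge\Omega(\log^2 n)$, and by (5.1) the hypotheses of Lemma 5.2 hold. Since $5n^{3/2}n^8\varepsilon<1$, Lemma 2.2 gives $N_b(n,\varepsilon)>R-2$.

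For $b\ge n^{2/3}\log^{1/3}n$ the minimum equals $n/b$, and Lemma 2.1 supplies the matching upper bound. □

**Remark 5.4.** *Both lower bounds also hold for linear optimization in subspace form, in the same ranges of $b$ and $\varepsilon$. Consider the constraints $x\ge0$, $x+\gamma e\in\mathcal L$, where the subspace $\mathcal L$ is accessed through the systems*

$$S\Delta x+X\Delta s=y,\qquad\Delta x\in\mathcal L,\qquad\Delta s\in\mathcal L^\perp,$$

*with positive diagonal $X,S$. Each such system is an instance of (2.2) with $\mathcal U=\mathcal L^\perp$. In the proof of Lemma 2.2, the point $\gamma(p'-e)$ is feasible and has norm at most one. The algorithm's nonnegative output, however, is at distance $\|u\|>\varepsilon$ from $\mathcal L-\gamma e$.*

## 6. Concluding remarks

For deterministic algorithms that use only Newton systems, and in the ranges of Theorem 4.4, the bound $\sqrt n\log(1/\varepsilon)$ cannot be improved in order by any choice of targets or scalings. This remains true when $n^{1/6}/\log^2n$ directions are computed together in every round.

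Between this width and $n^{2/3}\log^{1/3}n$, we do not determine the optimal number of rounds in general. Our proofs do not cover randomized algorithms, or rounds in which several different Newton matrices are used simultaneously. They also do not cover methods that obtain other information about $M$, such as the diagonal of an inverse. A right-hand side chosen after seeing an earlier solution starts a new round even when the matrix is unchanged, so we make no claim about the number of factorizations.
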